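# Payoff Functions of Debt Removal and Donation in Financial Systems with Few Naked CDSs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of banks linked by debts and credit default swaps (CDSs), without default costs. Papp and Wattenhofer gave examples in which a bank gains by cancelling part of an incoming debt or by donating money. We determine all the ways in which payoffs can depend on such actions, provided that the system has a unique solution for every choice of the actions. The possible payoff functions are exactly the nonnegative continuous semialgebraic functions.

We also study how many naked CDSs this requires when covered CDSs are unrestricted. Under proportional payments, a bank cannot gain if there is no naked CDS, but one naked CDS already produces every possible payoff function of a single action. For one bank with several actions, the exact number needed is two. For $k$ banks, $k+1$ naked CDSs suffice, and this is optimal whenever there are more than $k$ actions. With two priority classes, no naked CDS is needed. As a consequence, every finite game with nonnegative payoffs occurs as a debt removal game.

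## 1 Introduction

A bank that forgives a debt changes the balance sheet of its debtor, and through it the payments in the rest of the network. Papp and Wattenhofer [14] showed that with credit default swaps, these indirect effects can outweigh the loss. Removing an incoming debt can be profitable, so can a donation, and any prescribed fraction of a debt can be the best amount to remove [14, Theorems 2–4]. In their examples, the clearing problem has a unique solution both before and after the action.

These examples raise two questions. Which functions can describe the payoff of a bank in terms of its actions? And which contracts make this behavior possible? The natural candidates are *naked* CDSs, whose holder has bought more protection on a bank than it has lent to that bank. The systems behind the three theorems above contain two of them.

We answer the first question completely for systems that have a unique solution under every choice of actions. A nonnegative function is a payoff function if and only if it is continuous and semialgebraic, that is, its graph is described by finitely many polynomial inequalities.

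Our main contribution is that very few naked CDSs generate this whole class. The table shows how many are needed to obtain all payoff functions of $k$ banks that have $n$ actions in total.

| Setting | Naked CDSs needed |
|---|---|
| proportional payments, one action | exactly $1$ |
| proportional payments, one bank, $n\ge2$ | exactly $2$ |
| proportional payments, $n>k$ | exactly $k+1$ |
| proportional payments, $2\le n\le k$ | between $n$ and $k+1$ |
| two priority classes | $0$ |

This settles the single-bank setting of [14]; the exact value in the fourth row remains open. Our systems have real weights, and their numbers of banks and covered CDSs depend on the function.

Under proportional payments, a complete ban on naked CDSs therefore removes the incentive to act, while a single exception permits every possible response to an action. In the priority model of [14], even a complete ban excludes nothing. We end by applying the results to games between several banks.

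## 2 Related Work

The debt-only model is due to Eisenberg and Noe [6]. Schuldenzucker, Seuken and Battiston [16] added CDSs and showed that systems without naked CDSs behave monotonically. Our comparison lemma combines this monotonicity with the conservation of money. That argument is familiar for debt-only systems [6, 15], and has an abstract form in [3].

The closest work is [14]. Later studies of the same actions include debt forgiveness games with default costs by Kanellopoulos, Kyropoulou and Zhou [10], and algorithms for donations by Hoefer, Huth and Wilhelmi [8]. Both concern networks without CDSs. We know of no earlier characterization of the payoff functions.

Arithmetic gadgets made of CDSs underlie the hardness results for clearing by Schuldenzucker et al. [17], Ioannidis, de Keijzer and Ventre [9], and Dohn, Hansen and Klinkby [5]. We take from them the idea of computing with recovery rates. Their gadgets contain naked CDSs, so the number of these contracts grows with the circuit. Our arithmetic uses only covered CDSs.

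Universality theorems for Nash equilibria were proved by Datta [4], Vigeral and Viossat [18], and Levy [11, 12]. Levy in particular represents continuous semialgebraic functions by equilibria. Forcing a variable to a target value by feedback is a standard device in this literature.

We also borrow from Boolean circuits. Carrying each signal together with its complement is dual-rail logic [7]. Counting naked CDSs resembles counting negations [13], and our recovery of all complements from one sum is analogous to Berkowitz's method for slice functions [1].

## 3 Financial system model

### 3.1 Contracts and solutions

We use the model of [14, 16]. Each bank $b$ has external assets $e_b\ge0$ and a recovery rate $r_b\in[0,1]$. Write $c_{u,b}$ for the total weight of the debts from $u$ to $b$. Write $c^w_{u,b}$ for the weight of the CDS written by $u$, held by $b$, and with reference entity $w$. The liabilities are

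$$l_{u,b}=c_{u,b}+\sum_w c^w_{u,b}(1-r_w),\qquad l_u=\sum_b l_{u,b}.$$

Unless we say otherwise, payments are *proportional*: $u$ pays $r_ul_{u,b}$ to $b$. With *priorities*, $u$ distributes the amount $r_ul_u$ class by class, proportionally within each class. The assets $a_b$ consist of $e_b$ and the payments to $b$.

The vector $r$ is a *solution* if $r_b=1$ whenever $a_b\ge l_b$, and $r_b=a_b/l_b$ otherwise. The *payoff* of $b$ is $q_b=(a_b-l_b)_+$, where $t_+=\max(t,0)$. As in [14], the banks named in a contract are distinct, and each reference entity owes a positive debt. A solution then exists [14, Theorem 1].

The CDSs that $b$ holds on $w$ are *covered* if $\sum_u c^w_{u,b}\le c_{w,b}$. Otherwise they are *naked*.

### 3.2 Actions and payoff functions

Fix banks $v_1,\dots,v_k$ and $n\ge1$ actions. Action $i$ has an *owner* among these banks, a size $d_i>0$, and one of two types. It is executed to an extent $x_i\in[0,1]$.

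- A *removal* lowers an incoming debt of the owner from $d_i$ to $d_i(1-x_i)$.
- A *donation* moves $d_ix_i$ from the external assets of the owner to those of another bank.

All results hold for every choice of owners, sizes and types. In [14], a donation is instead deducted from the final payoff. The two conventions agree in our constructions, where donors are always solvent.

Let $S(x)$ be the system after the actions $x\in[0,1]^n$. We require that different removals concern different contracts, and that each $S(x)$ satisfies the assumptions of Section 3.1. A CDS counts as naked if it is naked in some $S(x)$.

We say that $S$ *realizes* $g:[0,1]^n\to\mathbb R_{\ge0}^k$ if every $S(x)$ has exactly one solution, and this solution gives each $v_j$ the payoff $g_j(x)$.

It is convenient to work with the surplus

$$N_b(x,r)=a_b-r_bl_b.$$

Call $r$ a *weak solution* if $N_b\ge0$ and $(1-r_b)N_b=0$ for all $b$. In that case $q_b=N_b$. Every solution is a weak solution. Conversely, a weak solution becomes a solution once we set $r_b=1$ for all banks with $l_b=0$. These banks pay nothing and are not reference entities, so no payment changes.

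**Lemma 1.** *If $S$ realizes $g$, with or without priorities, then $g$ is continuous and semialgebraic. The recovery rate of each reference entity is also continuous in $x$.*

*Proof.* All payments are continuous semialgebraic functions of $(x,r)$. With priorities, continuity at points where a class has total liability zero holds because no payment exceeds its liability.

Hence the pairs $(x,r)$ with $r$ a weak solution of $S(x)$ form a compact semialgebraic set. The graphs in question are images of this set under continuous semialgebraic maps. They are compact, and semialgebraic by the Tarski–Seidenberg theorem [2]. A function with a compact graph is continuous. ∎

## 4 Systems with covered CDSs

Throughout this section, payments are proportional and all CDSs are covered. We show that such systems offer no profitable action, but can still compute with small amounts of money.

### 4.1 Comparing solutions

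For $x\le x'$, let $\Delta_b$ be the sum of $d_i(x_i'-x_i)$ over the actions owned by $b$. The surplus has three properties.

- **(P1)** The sum $\sum_bN_b(x,r)$ does not depend on $x$ or $r$.
- **(P2)** $N_b$ is nondecreasing in $r_w$ for each $w\ne b$.
- **(P3)** $N_b(x',r)\ge N_b(x,r)-\Delta_b$.

For (P1), all payments cancel and the total external assets remain. For (P2), we have

$$\frac{\partial N_b}{\partial r_w}=l_{w,b}-\sum_ur_uc^w_{u,b}+r_b\sum_uc^w_{b,u}\ \ge\ c_{w,b}-\sum_uc^w_{u,b}\ \ge\ 0.$$

For (P3), at fixed $r$, action $i$ transfers a surplus between $0$ and $d_i(x_i'-x_i)$ from its owner to another bank.

**Lemma 2.** *Let $x\le x'$, and let $r,r'$ be weak solutions of $S(x),S(x')$ with payoffs $q,q'$. Assume that $r'_b=1$ whenever $\Delta_b>0$. Then $\underline r=\min(r,r')$ is a weak solution of $S(x)$ with payoffs $q$. Moreover, for every bank $b$,*

$$q_b'\ge q_b-\Delta_b\qquad\text{and}\qquad|q_b'-q_b|\le\sum_id_i(x_i'-x_i).$$

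*Proof.* If $r_b'<r_b$, then $r'_b<1$ and so $\Delta_b=0$. By (P3) and (P2),

$$N_b(x,\underline r)\le N_b(x',\underline r)\le N_b(x',r')=0\le N_b(x,r).$$

For any other bank, $\underline r_b=r_b$, and (P2) gives $N_b(x,\underline r)\le N_b(x,r)$. By (P1), all these inequalities are equalities. This proves the claim about $\underline r$.

If $q_b>0$, then $\underline r_b=r_b'=1$, so $q_b'\ge N_b(x',\underline r)\ge q_b-\Delta_b$. If $q_b=0$, this bound is trivial. Applying it to all other banks and using (P1), we get $q_b'-q_b\le\sum_{u\ne b}\Delta_u$. ∎

**Theorem 3.** *With proportional payments and no naked CDS, no bank can gain by removals and donations.*

More precisely, take any $x\neq0$, any solution of $S(0)$ and any solution of $S(x)$. Then some owner of an executed action does not have a higher payoff in the second solution.

*Proof.* Otherwise, all these owners have positive payoff in $S(x)$, and hence rate $1$. By Lemma 2, no other bank loses. The total payoff would increase, contradicting (P1). ∎

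A *sink* is a bank that has no liabilities and holds no CDS.

**Lemma 4.** *If all other banks owe a positive debt to a sink, then the solution is unique.*

*Proof.* Let $r,r'$ be solutions. By Lemma 2 with $x=x'$, the sink has the same payoff under $r$, $\min(r,r')$ and $r'$. Its payoff is strictly increasing in the rate of every other bank, so $r=r'$. ∎

### 4.2 Arithmetic with recovery rates

A *circuit* consists of a sink, *input banks* and *internal banks*. Each input and internal bank owes a positive debt to the sink. The rates of the inputs are treated as given, and range over a set $\Omega$. Whatever determines these rates is not part of the circuit. We require that for each point of $\Omega$, the clearing equations of the internal banks have exactly one solution. Every rate is then a function on $\Omega$.

An *extension* enlarges a circuit by new internal banks. They may have contracts with each other, owe debts to the sink, and use old banks as reference entities. They may also *take over* a proper part of the debt that an old bank owes to the sink, becoming its creditor. None of this changes the rate of an old bank.

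Multiplying all new assets and weights by a common factor does not change any rate either. An extension can therefore be made arbitrarily small, and finitely many extensions can always be applied together.

A function on $\Omega$ is *available* if it is the rate of an input or internal bank in some extension. Define

$$\mathcal C=\{f:\ c+\varepsilon f\text{ is available for some }c\in\mathbb R,\ \varepsilon>0\},\qquad \mathcal D=\{f:\ f,-f\in\mathcal C\}.$$

All these functions are bounded. We need only one gadget.

**Lemma 5.** *Let $z_1,\dots,z_m$ be available, and let $A_j,B_j\ge0$ for $0\le j\le m$, with $B_0>0$. Then*

$$\rho=\min\left(1,\ \frac{A_0+\sum_{j\ge1}A_jz_j}{B_0+\sum_{j\ge1}B_j(1-z_j)}\right)$$

*is available. So is $1-(1-\rho)(1-z_j)$ for each $j\ge1$ with $B_j>0$.*

*Proof.* Let $w_j$ be a bank of rate $z_j$, and let $\theta>0$ be small. Add a bank $b$ with external assets $\theta A_0$ and a debt $\theta B_0$ to the sink. It takes over a debt $\theta A_j$ from each $w_j$.

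For each $j\ge1$ with $B_j>0$, add a bank $h_j$ with no external assets and a debt $\theta B_j$ to the sink. It takes over a debt $\theta B_j$ from $w_j$, and it holds a CDS of the same weight on $w_j$, written by $b$. This CDS is covered.

Bank $b$ has rate $\rho$. Bank $h_j$ receives $\theta B_j(z_j+\rho(1-z_j))$, so its rate is $1-(1-\rho)(1-z_j)$. ∎

Taking the denominator to be $1$, we see that $\mathcal C$ contains the constants and is closed under nonnegative linear combinations. Thus $\mathcal D$ is a vector space. We also see that

$$\min(1,c+\varepsilon f)\text{ is available for }f\in\mathcal C,\ c\in(0,1]\text{ and all small }\varepsilon>0.\tag{1}$$

**Lemma 6.** *Let $f,p\in\mathcal D$.*

1. *$fp\in\mathcal D$.*
2. *$(f_+)^2\in\mathcal D$.*
3. *If $\inf p>0$, then $1/p\in\mathcal D$.*
4. *If $\inf p>0$ and $p\le1$, then $p$ itself is available.*

*Proof.* (i) We first show that

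$$f\in\mathcal C,\quad p\in\mathcal D,\quad p\ge0\quad\Longrightarrow\quad fp\in\mathcal C.\tag{2}$$

By (1), the functions $z_1=\frac12+\varepsilon f$, $z_2=1-\varepsilon p$ and $z_3=\frac12+\varepsilon p$ are available. Apply Lemma 5 with numerator $z_1$ and denominator $\frac12+(1-z_2)+(1-z_3)=1$. Then $\rho=z_1$, and

$$1-(1-z_1)(1-z_2)=1-\tfrac{\varepsilon}{2}p+\varepsilon^2fp$$

is available. Adding $\frac\varepsilon2p-1\in\mathcal C$ proves (2). For $f,p\in\mathcal D$, apply (2) to $\pm f$ and $p+c$ with a large constant $c$. Then $fp=f(p+c)-cf\in\mathcal D$.

(ii) By (1), $z=1-\varepsilon f_+$ is available. Lemma 5 with $\rho=1/(1+(1-z))$ provides

$$1-(1-\rho)(1-z)=1-\frac{\varepsilon^2f_+^2}{1+\varepsilon f_+}.$$

So $-f_+^2/(1+\varepsilon f_+)\in\mathcal C$. For small $\varepsilon$, we may multiply by $1+\varepsilon f\ge0$ using (2), which gives $-f_+^2\in\mathcal C$. The same holds with $-f$ in place of $f$. Hence $f_+^2=f^2-(-f)_+^2$ also lies in $\mathcal C$.

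(iii) Choose $0<c<\inf p$. By (1), $z=1-\varepsilon(p-c)$ is available. Lemma 5 provides

$$\rho=\frac{c}{c+(1-z)/\varepsilon}=\frac cp\qquad\text{and}\qquad 1-(1-\rho)(1-z)=1-\varepsilon\Big(p-2c+\frac{c^2}p\Big).$$

The first function shows $1/p\in\mathcal C$. Adding $\varepsilon p$ to the second shows $-1/p\in\mathcal C$.

(iv) The construction in (iii), applied to $1/p$, makes $cp$ available for some $c>0$. Multiply by $1/c$ using Lemma 5. ∎

### 4.3 Algebraic functions

Algebraic functions require a cycle in the network. The gadgets above shrink the amounts of money involved, so only a very weak signal can be fed back. For a simple root of a polynomial, this is enough.

**Lemma 7.** *Let $P(t,Y)$ be a real polynomial. Let $f:[0,1]\to\mathbb R$ be continuous, with $P(t,f(t))=0$ and $P_Y(t,f(t))\ne0$ for all $t$. If $u\in\mathcal D$ has values in $[0,1]$, then $f(u)\in\mathcal D$.*

*Proof.* Let $m=\deg_YP$. We first build a separate block that depends only on $m$. Start with input banks of rates

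$$\tfrac12\pm\gamma_0,\ \dots,\ \tfrac12\pm\gamma_m,\ \tfrac12\pm\xi,$$

each owing $1$ to the sink. The parameters range over $[-\frac14,\frac14]$. Put $G=\sum_j\gamma_j\xi^j$. By Lemma 6 and (1), some extension has internal banks $O_\pm$ of rates $\frac12\pm\varepsilon G$.

Choose $\kappa\in(0,1)$ smaller than the debts of $O_\pm$ to the sink, and put $\eta=\kappa\varepsilon$. Now make the two inputs $W_\pm$ that carry $\frac12\pm\xi$ internal. Bank $W_\pm$ gets external assets $(1-\kappa)/2$ and takes over a debt $\kappa$ from $O_\pm$. At the rates computed from $(\gamma,\xi)$, its assets are $\frac12\pm\eta G$. These rates therefore solve the equations of the block whenever

$$\xi=\eta\sum_j\gamma_j\xi^j,\qquad|\xi|\le\tfrac14.\tag{3}$$

For given $\gamma$, the block has no other solution. Indeed, giving the remaining inputs external assets $\frac12\pm\gamma_j$ turns it into a system to which Lemma 4 applies.

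Next, for $\delta>0$ and polynomials $f_0(t),\mu(t)$, expand

$$\xi-\frac{\mu}{\delta}P(t,f_0+\delta\xi)=\sum_{j=0}^mc_j(t)\,\xi^j.$$

The coefficients are

$$c_0=-\frac{\mu P(t,f_0)}\delta,\qquad c_1=1-\mu P_Y(t,f_0),\qquad c_j=-\frac{\mu\,\delta^{j-1}}{j!}\,\partial_Y^jP(t,f_0)\quad(j\ge2).$$

First choose $\delta$ so small that $|c_j|\le\eta/4$ for $j\ge2$ whenever $f_0$ and $\mu$ are uniformly within $1$ of $f$ and $1/P_Y(t,f)$. By the Weierstrass theorem, we can then choose $f_0$ and $\mu$ so close to these functions that $|c_0|,|c_1|\le\eta/4$ and $|f-f_0|\le\delta/4$ on $[0,1]$.

Put $\gamma_j=c_j(u)/\eta$. By Lemma 6, the functions $\frac12\pm\gamma_j$ are available. Attach a scaled-down copy of the block, using banks with these rates as its inputs. The function $\xi=(f(u)-f_0(u))/\delta$ satisfies (3), so $W_\pm$ have rates $\frac12\pm\xi$. Hence $f(u)=f_0(u)+\delta\xi\in\mathcal D$. ∎

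## 5 Prescribing the effect of an action

We now fix a continuous semialgebraic $g:[0,1]^n\to\mathbb R^k_{\ge0}$ and construct systems that realize it.

### 5.1 Connecting a circuit to the acting banks

**Reading the actions.** For each action $i$, we use an input bank $u_i$ that initially owes $d_i$ to the sink. Denote its rate by $s_i$.

- For a donation, $u_i$ is the recipient and starts with no assets. The owner gets external assets $d_i$ for this action. Then $s_i=x_i$, and the owner keeps $d_i(1-s_i)$.
- For a removal, $u_i$ has external assets $d_i$ and also owes the removable debt $d_i$ to the owner. Then $s_i=1/(2-x_i)$, and the owner receives $d_i(1-x_i)s_i=d_i(1-s_i)$.

The map $x\mapsto s$ is a semialgebraic homeomorphism onto a box $J$. The amount that remains to be paid to $v_j$ is

$$\hat g_j(s)=g_j(x)-\sum_{i\text{ owned by }v_j}d_i(1-s_i).$$

This is a continuous semialgebraic function on $J$, possibly with negative values.

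**Pairs.** A *pair* consists of two input banks $b^+,b^-$ with the same total debt $L$ and with rates $y$ and $1-y$. The parameter $y$ ranges freely over $[0,1]$. In particular, $y\in\mathcal D$. One naked CDS is enough to determine this parameter.

**Lemma 8.** *Let $\varphi$ be a function of the other inputs, with values in $[\frac13,\frac23]$. Suppose that $H$ has the same sign as $y-\varphi$ everywhere, and that $-H\in\mathcal C$. Using an extension and one naked CDS, we can ensure the following. In every solution, the rates of the pair have the form $y,1-y$. Given the equations of the internal banks, the equations of the pair hold if and only if $y=\varphi$.*

We call this *closing* the pair.

*Proof.* Define

$$F(y)=\frac{1-y}{y+(\frac13-y)_+^2}.$$

The denominator is at least $\frac19$, so $F\in\mathcal D$ by Lemma 6. For $y>0$ we have $F\le(1-y)/y$, with equality when $y\ge\frac13$. By (1), we can add a bank $w$ of rate $1-\varepsilon(F+H)_+$.

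Give $b^+$ external assets $L$, and give $b^-$ none. Let $b^+$ write a CDS of weight $L/\varepsilon$ on $w$, held by $b^-$. This is the naked CDS. Put $\lambda=(1-r_w)/\varepsilon$. Whatever the value of $r_w$, bank $b^+$ has rate $y=1/(1+\lambda)>0$, and bank $b^-$ has rate $y\lambda=1-y$. The equations of the pair thus reduce to

$$\frac{1-y}{y}=(F+H)_+.$$

If $y<\varphi$, the left side is positive and exceeds $F+H$. If $y>\varphi$, it equals $F$, which is less than $F+H$. If $y=\varphi$, the two sides agree. ∎

**Paying out.** Suppose that $\beta_1,\dots,\beta_k\in\mathcal D$ in a circuit whose only inputs are pairs. Add banks of rates $\frac12+\varepsilon\beta_j$. Scale up the whole circuit until each of them owes more than $1/\varepsilon$ to the sink. We do this before adding the banks $u_i$, whose sizes are fixed.

Let $v_j$ take over a debt $1/\varepsilon$ from the $j$-th of these banks, and let it owe $1/(2\varepsilon)$ to the sink. The rate of $v_j$ affects no other rate. Moreover,

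$$\beta_j=\hat g_j(s)\quad\Longrightarrow\quad a_{v_j}-l_{v_j}=g_j(x)\ge0.\tag{4}$$

In that case $v_j$ is solvent and has the required payoff.

### 5.2 A single removal or donation

**Theorem 9.** *For a single action, a nonnegative function can be realized if and only if it is continuous and semialgebraic. Proportional payments and one naked CDS always suffice.*

*Proof.* Necessity is Lemma 1. For sufficiency, note that $J$ is an interval. We will parametrize the graph of $\hat g$ by functions in $\mathcal D$.

*Local parametrization.* Fix $s_*\in J$ and a side of $s_*$ that meets $J$. By Puiseux's theorem, there is an integer $\nu\ge1$ such that each coordinate $\gamma(\tau)$ of $\hat g(s_*\pm\tau^\nu)$ is a convergent algebraic power series for small $\tau\ge0$.

Take a nonzero polynomial $P$ of least $Y$-degree with $P(\tau,\gamma(\tau))\equiv0$. By minimality, $P_Y(\tau,\gamma(\tau))$ has a finite order $\ell$ at $0$. Write $\gamma=p+\tau^{\ell+1}f$, where $p$ is a polynomial and $f$ is analytic. Expanding $P$ around $\gamma$ gives

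$$P(\tau,p+\tau^{\ell+1}Y)=\tau^{\ell+1}P_Y(\tau,\gamma)(Y-f)+\tau^{2\ell+2}(Y-f)^2R,$$

where $R$ is a polynomial in $Y$ with analytic coefficients. Dividing the left side by $\tau^{2\ell+1}$ therefore leaves a polynomial in $\tau$ and $Y$. For all small $\tau\ge0$, including $\tau=0$, the value $f(\tau)$ is a simple root of it.

By compactness, we can divide $J$ into consecutive intervals $J_1,\dots,J_M$, each contained in one such one-sided neighborhood. After an affine change of $\tau$, we obtain increasing polynomial bijections $\alpha_i:[0,1]\to J_i$. Each coordinate of $\hat g\circ\alpha_i$ has the form $p_1+p_2f$, with polynomials $p_1,p_2$ and a function $f$ as in Lemma 7.

*Joining the pieces.* The function

$$\sigma(t)=2t_+^2-4(t-\tfrac12)_+^2+2(t-1)_+^2$$

equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and is strictly increasing in between. Start with one pair, and put $\sigma_i=\sigma\big(M(3y-1)-i+1\big)$. As $y$ runs from $\frac13$ to $\frac23$, the values $\sigma_1,\dots,\sigma_M$ rise from $0$ to $1$ one after another. Define

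$$\alpha(y)=\alpha_1(0)+\sum_i\big(\alpha_i(\sigma_i)-\alpha_i(0)\big)-(\tfrac13-y)_+^2+(y-\tfrac23)_+^2,$$

$$\beta(y)=\hat g(\alpha_1(0))+\sum_i\big(\hat g(\alpha_i(\sigma_i))-\hat g(\alpha_i(0))\big).$$

By Lemmas 6 and 7, $\alpha$ and the coordinates of $\beta$ lie in $\mathcal D$. The function $\alpha$ is strictly increasing on $[0,1]$ and maps $[\frac13,\frac23]$ onto $J$. On $[\frac13,\frac23]$, we have $\beta=\hat g\circ\alpha$.

*The system.* Pay out $\beta$, and then add the input bank $u_1$, whose rate is $s$. The function $H=\alpha(y)-s$ has the same sign as $y-\alpha^{-1}(s)$. Since $s$ is available, $-H\in\mathcal C$. Close the pair by Lemma 8.

For each $x$, the equations now determine $s$, then $y=\alpha^{-1}(s)$, and then all other rates. The solution is therefore unique. In it, $\beta(y)=\hat g(s)$, so the payoffs are $g(x)$ by (4). ∎

Theorem 4 of [14] makes one prescribed fraction optimal. We can now describe all possible sets of optimal fractions.

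**Corollary 10.** *Consider one removal or donation, in systems with a unique solution for every $x$. The possible sets of optimal choices for the owner are exactly the nonempty finite unions of points and closed intervals in $[0,1]$. Each occurs with proportional payments and one naked CDS.*

*Proof.* The maximizers of a continuous semialgebraic function form such a set. Conversely, given such a set $A$, realize $g(x)=1-\operatorname{dist}(x,A)$. ∎

### 5.3 Several actions

**Theorem 11.** *For $k$ banks and any number of actions, a nonnegative function can be realized if and only if it is continuous and semialgebraic. Proportional payments and $k+1$ naked CDSs always suffice.*

*Proof.* Necessity is again Lemma 1. Choose $B$ so large that each $\varphi_j=\frac12+\hat g_j/B$ has values in $[\frac13,\frac23]$. Start with $k+1$ pairs, with parameters $y_0,\dots,y_k$. Pay out $\beta_j=B(y_j-\frac12)$ for $j\ge1$, and then add $u_1,\dots,u_n$.

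Close pair $0$ using

$$\varphi_0=\frac13+\frac1{3n}\sum_is_i,\qquad H_0=y_0-\varphi_0.$$

This is allowed because $-H_0\in\mathcal C$. Every solution of the final system has $y_0=\varphi_0$, so from now on we restrict $\Omega$ to such inputs. On this set,

$$-s_i=n-3ny_0+\sum_{i'\ne i}s_{i'}\in\mathcal C.$$

Thus one naked CDS has put all of $s_1,\dots,s_n$ into $\mathcal D$.

The finiteness theorem [2, Theorem 2.7.2] states that every closed semialgebraic set has the form $A=\bigcup_a\bigcap_b\{p_{ab}\ge0\}$, with finitely many polynomials $p_{ab}$. The function

$$Z_A=\prod_a\sum_b(-p_{ab})_+^2$$

is nonnegative and vanishes exactly on $A$. For $j\ge1$, apply this to

$$A_j=\{(s,y)\in J\times[0,1]:y\le\varphi_j(s)\},\qquad A'_j=\{(s,y)\in J\times[0,1]:y\ge\varphi_j(s)\}.$$

Then $H_j=Z_{A_j}(s,y_j)-Z_{A_j'}(s,y_j)$ has the same sign as $y_j-\varphi_j(s)$. It lies in $\mathcal D$ by Lemma 6, so we can close pair $j$ with it.

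For each $x$, the equations determine $s$, then $y_0$, then $y_j=\varphi_j(s)$ for $j\ge1$, and hence all rates. In this unique solution $\beta_j=\hat g_j(s)$, and (4) applies. ∎

### 5.4 How many naked CDSs are necessary

**Theorem 12.** *Under proportional payments, some nonnegative continuous semialgebraic function cannot be realized with fewer than $\min(n,k+1)$ naked CDSs.*

*Proof.* Put $n_0=\min(n,k+1)$ and $d=\sum_id_i$. If $n\le k$, let $g_j=1+\sqrt[3]{x_j-1/2}$ for $j\le n$, and $g_j=1$ otherwise. If $n>k$, let

$$g_j=1+\sqrt[3]{x_j-x_{k+1}}\qquad(1\le j\le k).$$

Let $U$ be a small $n_0$-dimensional cube around $(\frac12,\dots,\frac12)$, in which only the first $n_0$ coordinates vary. We choose it so small that $g_j>d\cdot\operatorname{diam}U$ on $U$, and that

$$|\sqrt[3]a-\sqrt[3]b|\ge4d\,|a-b|\tag{5}$$

for all arguments of the cube roots that occur on $U$.

Suppose that $S$ realizes $g$ with fewer than $n_0$ naked CDSs. By Lemma 1, the rates of their reference entities define a continuous map $U\to\mathbb R^{n_0-1}$. By invariance of domain, this map is not injective. Choose $x\ne x'$ in $U$ with the same image, let $r,r'$ be their solutions, and put $\delta=x'-x$.

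Each naked CDS has the same liability under $r$ and $r'$. Replace it by an ordinary debt of this amount, and call the result $S^\circ$. This system has no naked CDS, and $r,r'$ solve $S^\circ(x),S^\circ(x')$. All $v_j$ have rate $1$ in both solutions. Comparing each of them with a solution of $S^\circ(\min(x,x'))$, Lemma 2 gives

$$|g_j(x')-g_j(x)|\le d\,\|\delta\|_\infty\qquad\text{for all }j.$$

If $n\le k$, this already contradicts (5).

Now let $n>k$. By (5), we have $|\delta_j-\delta_{k+1}|\le\|\delta\|_\infty/4$ for all $j\le k$. Hence $\delta_1,\dots,\delta_{k+1}$ are nonzero and have the same sign. By symmetry, assume that they are positive, so that $x\le x'$. By Lemma 2, $\underline r=\min(r,r')$ is a weak solution of $S^\circ(x)$ with the same payoffs as $r$.

Obtain $x''$ from $x$ by raising only its first coordinate, by $\delta_1$. Consider the map that sends $z$ to the point of the box $[\underline r,r']$ nearest to $z+N(x'',z)$, where $N$ is the surplus in $S^\circ$. By Brouwer's theorem, it has a fixed point $z$ in this box. We check that $z$ is a weak solution of $S^\circ(x'')$, using (P2) and (P3).

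- For $b=v_j$, we have $z_b=1$ and $N_b(x'',z)\ge g_j(x)-d\delta_1>0$.
- For any other $b$, the inequality $N_b(x'',z)<0$ would force $z_b=\underline r_b$. But then $N_b(x'',z)\ge N_b(x,\underline r)\ge0$.
- If such a bank has $N_b(x'',z)>0$, then $z_b=r_b'$. Hence $N_b(x',r')>0$, and so $z_b=1$.

The vectors $\underline r$, $z$ and $r'$ agree on the reference entities of the naked CDSs. Thus $z$ is also a weak solution of $S(x'')$, and its payoffs are $g(x'')$. Lemma 2, applied in $S^\circ$, now gives $|g_1(x'')-g_1(x)|\le d\delta_1$. This contradicts (5). ∎

### 5.5 Replacing naked CDSs by priorities

A senior debt may be paid in full even though its debtor defaults. A CDS covered by such a debt can then play the role of a naked one.

**Theorem 13.** *With two priority classes, every nonnegative continuous semialgebraic function can be realized without any naked CDS.*

*Proof.* Suppose that a bank $b$ receives a payment $\theta t$, where $\theta>0$ is fixed and $t\in[0,1]$. We build a stage of three banks.

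- Bank $b$ has external assets $\theta$, a senior debt $\theta$ to a bank $h$, and a junior debt $\theta$. Its rate is $(1+t)/2$, and it pays $\theta t$ on the junior debt.
- Bank $b'$ has external assets $\theta/2$ and a junior debt $\theta/2$. It writes a senior CDS of weight $\theta$ on $b$, held by $h$. This CDS is covered. Bank $b'$ pays $\theta(1-t)/2$ on the CDS and $\theta t/2$ on the junior debt.
- Bank $h$ has no external assets, a senior debt $\theta$ to the sink, and a junior debt $\theta/2$. It pays $\theta(1-t)/2$ on the junior debt.

We are free to choose the creditors of the junior debts. The stage thus turns $\theta t$ into the two payments $\frac32\theta t$ and $\frac12\theta(1-t)$. We can chain stages and split debts, sending unused parts to the sink. Starting from any bank of rate $t$ that owes a debt to the sink, we obtain payments $\Lambda t$ and $\Lambda(1-t)$ for any $\Lambda>0$.

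This gives another way to close a pair under the hypotheses of Lemma 8. By (1), add a bank $w$ of rate $1-\varepsilon(1-y+H)_+$. Deliver $(1-r_w)/\varepsilon$ to a new bank with no external assets and a debt $1$ to the sink. Let $t$ be its rate. Deliver $L(1-t)$ to $b^+$ and $Lt$ to $b^-$, and give these two banks no external assets.

Their rates are then $y$ and $1-y$ with $y=1-t$, and their equations reduce to

$$1-y=\min\big(1,(1-y+H)_+\big).$$

The right side is smaller than the left if $y<\varphi$, larger if $y>\varphi$, and equal if $y=\varphi$. Using this construction for all pairs in the proof of Theorem 11 proves the claim. ∎

## 6 Games in financial systems

When several banks act, a system realizing $g$ defines a game. Each $v_j$ chooses the extent of its own actions and receives $g_j(x)$. In [14], the prisoner's dilemma, the stag hunt and the chicken game are obtained from three separate networks. They are instances of a general fact.

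### 6.1 Finite games

**Corollary 14.** *Every finite $k$-player game with nonnegative payoffs occurs as a debt removal game with proportional payments, unique solutions and at most $k+1$ naked CDSs. All-or-nothing removals represent the pure strategies, and partial removals represent the mixed strategies.*

*Proof.* Give a player with $m$ strategies $m-1$ removable debts. Interpret its choice $x_1,\dots,x_{m-1}$ as the probability vector

$$\Big(x_1,\ (1-x_1)x_2,\ \dots,\ \prod_{i<m}(1-x_i)\Big).$$

This map is onto the simplex, and it maps the $0$–$1$ vectors onto the pure strategies. The expected payoffs are nonnegative polynomials in the actions, so Theorem 11 applies. ∎

### 6.2 Sets of equilibria

**Corollary 15.** *Suppose that at least two banks own actions and that every $S(x)$ has a unique solution. The possible sets of pure Nash equilibria are exactly the closed semialgebraic subsets of $[0,1]^n$, including the empty set. Each occurs with proportional payments and at most $k+1$ naked CDSs.*

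*Proof.* By Lemma 1 and the Tarski–Seidenberg theorem, the set of equilibria is closed and semialgebraic.

Conversely, let $A$ be such a set. Put $Z(x)=\min(1,\operatorname{dist}(x,A))$, with $Z=1$ if $A$ is empty. Assume that $v_1$ owns action $1$ and $v_2$ owns action $2$. Use Theorem 11 to realize

$$g_1=1-Z(x)\,|x_1-x_2|,\qquad g_2=1-Z(x)\,\big||x_1-x_2|-\tfrac12\big|,$$

with $g_j=1$ for $j>2$. From any profile, each of $v_1$ and $v_2$ can reach the maximal payoff $1$ on its own. So $x$ is an equilibrium exactly when $g_1(x)=g_2(x)=1$. Since $|x_1-x_2|$ cannot equal both $0$ and $\frac12$, this holds exactly when $x\in A$. ∎
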